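# Small termatiko sets in finite geometries lie on planes and quadrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We describe the small termatiko sets of measurement matrices whose rows are the points, and whose columns are the lines, of a projective or Euclidean geometry of dimension $m\ge3$ over $\mathbb F_q$. Write $q=p^h$ with $p$ prime, and let $s$ be the order of the largest proper subfield of $\mathbb F_q$, with $s=1$ if $h=1$. We prove that every termatiko set $T$ with at most $\max\{10^{-9}q^{3/2},\,10^{-13h}q^2/s\}$ lines lies on at most $8|T|/q$ planes and hyperbolic quadrics. This range is optimal up to a constant factor for square $q$, and also for each fixed $h$ (assuming $m\ge7$ when $h=1$). The main step is a theorem of Guth–Katz type for lines that meet other lines in a positive proportion of their points. We also show that the smallest termatiko sets of $\mathrm{PG}(m,q)$, $m\ge3$, are the reguli, which disproves two conjectures of Benson et al.

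## 1 Introduction

The Interval-Passing Algorithm (IPA) is a fast iterative method for recovering a sparse nonnegative signal from linear measurements [2]. Yakimenka and Rosnes [3] proved that it fails exactly when the support of the signal contains a nonempty termatiko set. To design a matrix for the IPA, one therefore needs to know what its small termatiko sets look like.

Benson, Bolkema, Haymaker, Kelley, Kingan, Matthews and Năstase [1] studied this question for the point–line incidence matrices of finite geometries. They conjectured that the termatiko distance of $\mathrm{PG}(m,q)$ equals that of a plane, and that the smallest termatiko sets are stopping sets [1, Conjectures 5.11 and 5.16]. The first conjecture belongs to a broader question: which failures of the IPA appear in higher dimensions that are not already present in a plane?

In this paper, we answer that question for sets far larger than the termatiko distance. Hyperbolic quadrics supply new failures, and they refute both conjectures for every $m\ge3$. Our main result, Theorem 5.1, says that no other surface is needed up to size
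$$\beta(q)=\max\{10^{-9}q^{3/2},\ 10^{-13h}q^2/s\}.$$
Here $q=p^h$, and $s$ is the order of the largest proper subfield of $\mathbb F_q$ ($s=1$ if $h=1$). More precisely, a termatiko set $T$ with $|T|\le\beta(q)$ lies on at most $8|T|/q$ planes and hyperbolic quadrics. For large $q$, this conclusion fails for some sets of size $O(q^2/s)$ when $q$ is a square or $h$ is fixed, provided that $m\ge7$ if $h=1$. For example, the threshold has order $q^{3/2}$ for square $q$, order $q^{5/3}$ for $q=p^3$, and order $q^{9/5}$ for $q=p^5$. We do not determine its order when $h$ is odd and unbounded.

The closest earlier result is the theorem of Guth and Katz [4] that lines in $\mathbb R^3$ with many intersection points concentrate on planes and quadrics. Kollár [5] and Guth and Zahl [6] extended it to characteristic $p$ for sets of $O(p^2)$ lines. This essentially gives our theorem for $h=1$. It reaches only sets of size $O(q)$ for $h=2$, and no termatiko sets at all for $h\ge3$ and $q$ large. Combinatorial classifications of small codewords in related codes, such as [7], also concern sizes linear in $q$. Mockenhaupt and Tao [8] and Ellenberg and Hablicsek [9] found subfield obstructions in the related problem where most points lie on many lines, and our Example 5.4 is a variant of their examples. In a stopping set, every point may lie on only two lines.

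We use the polynomial method [10], and look for one well-behaved line as in the proofs of the joints theorem [11, 12]. The propagation of vanishing from points to lines and the flecnode condition come from [4, 6], and the computation that produces a quadric is a form of Lie's classical osculating quadric. The subfield enters through a different argument. We treat the $h$ Frobenius conjugates of a point as separate variables, as in Weil restriction. A nonzero mixed second derivative then ties two conjugates together, and Frobenius symmetry spreads this tie along a subgroup of $\mathbb Z/h\mathbb Z$. Too few independent conditions remain on a polynomial, unless there are on the order of $q^3/s$ points.

Section 2 contains background. Section 3 finds the smallest termatiko sets of $\mathrm{PG}(m,q)$. Section 4 proves the incidence theorem. Section 5 applies it to measurement matrices and gives the examples showing sharpness. Section 6 lists what remains open.

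## 2 Preliminaries

We keep the notation $q=p^h$, $s$ and $\beta(q)$, and assume $m\ge3$ unless stated otherwise. No attempt has been made to optimize constants.

**Definition 2.1.** A *geometric measurement matrix* is an incidence matrix whose columns are a set $\mathcal A$ of lines of $\mathrm{PG}(m,q)$, and whose rows are a set of points containing at least $q$ points of each line of $\mathcal A$. For $T\subseteq\mathcal A$, let $N(T)$ be the set of row points that lie on a line of $T$.

This includes the matrices of $\mathrm{PG}(m,q)$, $\mathrm{EG}_0(m,q)$ and $\mathrm{EG}(m,q)$ from [1], and all matrices obtained from them by deleting columns.

**Definition 2.2.** Let $T\subseteq\mathcal A$, and put $U=\{\ell\in\mathcal A\setminus T: N(\{\ell\})\subseteq N(T)\}$. We call $T$ a *stopping set* if each point of $N(T)$ is on at least two lines of $T$. We call $T$ a *termatiko set* if each point of $N(T)$ satisfies one of the following conditions.

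I. It lies on a line of $U$.

II. It lies on two lines $\ell,\ell'\in T$ such that each point of $N(\{\ell,\ell'\})$ is on at least two lines of $T$.

The *termatiko distance* $t_{\min}$ is the least size of a nonempty termatiko set.

Every stopping set is a termatiko set. If $T$ is a termatiko set, then $T\cup U$ is a stopping set [1, Proposition 3.2].

We use the following standard facts [13]. A *solid* is a subspace of projective dimension three. The common transversals of three pairwise skew lines in a solid form a *regulus*, which has $q+1$ lines. The transversals of a regulus form the *opposite regulus*, and each of the two reguli partitions the same *hyperbolic quadric*. The regulus containing three pairwise skew lines consists of the lines whose Plücker vectors lie in the span of theirs. If $\ell$ is in the opposite regulus, then the correspondence $\ell'\cap\ell\mapsto\langle\ell',\ell\rangle$, for $\ell'$ in the regulus, is a projectivity.

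**Definition 2.3.** A *doubly ruled surface* is a plane of $\mathrm{PG}(m,q)$ or a hyperbolic quadric in a solid of $\mathrm{PG}(m,q)$.

A line not contained in a doubly ruled surface meets it in at most two points. We also need the following result, which holds in every characteristic.

**Theorem 2.4** (Kollár [5, Lemma 10 and Proposition 14]). *Any $n$ distinct lines of $\mathbb P^3$ over an algebraically closed field lie on a surface of degree at most $\sqrt{6n}$. If they lie on an irreducible surface of degree $d\le\sqrt{6n}$, and $r(P)$ of them pass through the point $P$, then*
$$\sum_{r(P)\ge2}(r(P)-1)\le 3n\,(d+6n/d).$$

Finally, we record two elementary facts.

**(F1)** Suppose that $g(x,y,z)=0$ is solved for $z$ as a power series at a point where $g_z\ne0$. Each Taylor coefficient of order $k\ge1$ is a universal form of degree $2k-1$ in the Taylor coefficients of $g$, divided by $g_z^{2k-1}$. To see this, center the coordinates at the point, scale $x,y$ by $g_z^2$ and $z$ by $g_z$, and solve recursively.

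**(F2)** In characteristic $p$, a rational function of one variable with derivative zero and degree less than $p$ is constant. Here the degree is the larger of the degrees of the numerator and denominator.

## 3 Connections between termatiko sets and reguli

We begin by showing that quadrics must appear in any description of small termatiko sets.

**Proposition 3.1.** *For $m\ge3$, the termatiko distance of $\mathrm{PG}(m,q)$ is $q+1$, and the termatiko sets of this size are the reguli. The termatiko distance of $\mathrm{PG}(2,q)$ is at least $q+2$.*

*Proof.* If $T$ is a regulus, then $U$ contains the opposite regulus, so Condition I holds at each point of $N(T)$.

Now let $T$ be a nonempty termatiko set in any dimension. Either condition provides a line $u$ all of whose points lie on lines of $T\setminus\{u\}$. Hence $|T|\ge q+1$, and $|T|\ge q+2$ if Condition II ever holds.

Suppose that $|T|=q+1$. Then each point of $N(T)$ is on a line of $U$, and each line of $U$ meets all lines of $T$, in distinct points. The lines of $T$ are therefore pairwise skew, which is impossible in a plane.

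Take lines of $U$ through three points of one line of $T$. If two of them met, their plane would contain at least $q\ge2$ lines of $T$. So the three are pairwise skew. Two of them span a solid containing $T$, and hence containing the third. Thus $T$ is the regulus of their transversals. □

A regulus is not a stopping set. Hence Conjectures 5.11 and 5.16 of [1] fail for every $q$ and every $m\ge3$.

## 4 Lines through a small set of points

For $0<\varepsilon\le1$, put
$$B_\varepsilon(q)=\max\Big\{10^{-7}(\varepsilon q)^{5/2},\ \big(\varepsilon/2000\big)^{3h}q^3/s\Big\}.$$

**Theorem 4.1.** *Let $\Omega$ be a set of at most $B_\varepsilon(q)$ points of $\mathrm{PG}(m,q)$, and let $\mathcal L$ be a nonempty set of lines. There are a line $\ell\in\mathcal L$ and a doubly ruled surface $\Sigma\supseteq\ell$ such that at most $\varepsilon q$ points of $\ell\cap\Omega$ lie on a line of $\mathcal L$ not contained in $\Sigma$.*

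There is no restriction on $|\mathcal L|$. This matters for termatiko sets, since $U$ may be much larger than $T$.

For the rest of this section, suppose that $\Omega$ and $\mathcal L\neq\emptyset$ violate the conclusion of the theorem:

$(*)$ *For each $\ell\in\mathcal L$ and each doubly ruled surface $\Sigma\supseteq\ell$, more than $\varepsilon q$ points of $\ell\cap\Omega$ lie on a line of $\mathcal L$ not contained in $\Sigma$.*

We must prove that $|\Omega|>B_\varepsilon(q)$. Deleting the points that are on fewer than two lines preserves $(*)$. We may therefore assume that each point of $\Omega$ is on at least two lines of $\mathcal L$, and that each line of $\mathcal L$ has more than $\varepsilon q$ points in $\Omega$.

We first project to dimension three. Let $\pi_0,\dots,\pi_{h-1}$ be $4\times(m+1)$ matrices whose entries are independent indeterminates, and let $K$ be the field generated by these entries over $\mathbb F_q$. Indices are read modulo $h$. Let $\sigma$ be the automorphism of $K$ that acts on $\mathbb F_q$ by $c\mapsto c^p$ and sends $\pi_i$ to $\pi_{i+1}$. It has order $h$.

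For a point $P=\langle v\rangle$ of $\mathrm{PG}(m,q)$, let $P_i\in K^3$ be the affine point with homogeneous coordinates $\sigma^i(\pi_0v)$. We normalize the first coordinate, which is nonzero, to be $1$. Since $\pi_0$ is generic, it preserves the independence of any four or fewer vectors of $\mathbb F_q^{m+1}$. Thus a line $\ell$ determines lines $\ell_i\subset K^3$, and distinct points and distinct lines remain distinct. We call $P_0$ and $\ell_0$ the *images* of $P$ and $\ell$. Skewness of images refers to projective space.

**Lemma 4.2.** *Let $\mathcal C$ be a set of lines of $\mathrm{PG}(m,q)$, each meeting a line $\ell$ in one point.*

*(a) If the images of $\ell$ and of the lines of $\mathcal C$ are coplanar, then so are the lines themselves.*

*(b) Suppose that $|\mathcal C|\ge4$, that the images of the lines of $\mathcal C$ are pairwise skew, and that the Plücker vectors of these images span a space of dimension at most three. Then $\ell$ and $\mathcal C$ lie on a hyperbolic quadric.*

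*Proof.* For (a), the line $\ell$ and any two lines of $\mathcal C$ span a vector space of dimension at most four, and $\pi_0$ preserves its dimension.

For (b), write the lines of $\mathcal C$ as $\langle u_k,v_k\rangle$ with $u_k\in\ell$. They are pairwise skew. Hence the $u_k$ give distinct points of $\ell$, and the $v_k$ give distinct points of the quotient space by $\ell$.

Suppose that the latter points are not collinear. Choose four that are not collinear, labeled so that $v_3,v_4\notin\langle\ell,v_1,v_2\rangle$. There is a linear map $\pi:K^{m+1}\to K^4$ that takes $\ell$ onto $\langle e_0,e_1\rangle$, takes $v_1$ and $v_2$ to $e_2$, and takes $v_3,v_4$ outside $\langle e_0,e_1,e_2\rangle$. The four vectors $\pi u_k\wedge\pi v_k$ are independent. Indeed, in a linear relation the terms involving $e_3$ force the last two coefficients to vanish, and then the first two vanish. Independence persists for the generic matrix $\pi_0$, contrary to the hypothesis.

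So $\ell$ and $\mathcal C$ lie in one solid. On this solid $\pi_0$ is an isomorphism after extending scalars. The Plücker vectors of $\mathcal C$ therefore span a space of dimension at most three. Hence $\mathcal C$ lies in a regulus, and $\ell$ lies in the opposite regulus. □

**Proposition 4.3.** *If $(*)$ holds, then $|\Omega|>(\varepsilon/2000)^{3h}q^3/s$.*

*Proof.* Suppose not. We use polynomials over $K$ in $h$ blocks $X_0,\dots,X_{h-1}$ of three variables each. The *block degree* of a polynomial is the largest of its degrees in the individual blocks. Put $D=\lfloor\varepsilon p/1000\rfloor$, and let $V$ be the space of polynomials of block degree at most $D$. Then
$$\dim V=\binom{D+3}{3}^h>\Big(\frac{\varepsilon p}{2000}\Big)^{3h}\ge s|\Omega|.\tag{1}$$
In particular $D\ge1$, so $\varepsilon p\ge1000$.

Call a polynomial *small* if its block degree is at most $100D$. Write $f(P)$ for $f(P_0,\dots,P_{h-1})$, and call $\ell_0\times\dots\times\ell_{h-1}$ the *flat* of $\ell$.

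*Step 1: a small polynomial that does not vanish identically on the flat of $\ell$ vanishes at no more than $\varepsilon q/5$ points of $\ell$.*

Homogenize the polynomial to degree $100D$ in each block. Write $\ell=\langle v,v'\rangle$, and substitute $\alpha_i\sigma^i(\pi_0v)+\gamma_i\sigma^i(\pi_0v')$ in block $i$. The result is a nonzero form in the pairs $(\alpha_i,\gamma_i)$. Now set $\alpha_i=\alpha^{p^i}$ and $\gamma_i=\gamma^{p^i}$. Distinct monomials remain distinct, because $100D<p$. We obtain a nonzero binary form of degree
$$100D\,\frac{q-1}{p-1}\le\frac{\varepsilon q}{5}.$$
Its zeros over $\mathbb F_q$ are the points $\langle\alpha v+\gamma v'\rangle$ in question.

*Step 2: an auxiliary polynomial.*

By (1), some nonzero $g\in V$ vanishes on $\Omega$. Choose one of least total degree. Let $\sigma$ act on polynomials by acting on the coefficients and sending $X_i$ to $X_{i+1}$. Then $(\sigma f)(P)=\sigma(f(P))$. By independence of characters, $\sum_i\sigma^i(cg)\ne0$ for some $c\in K$. We may therefore assume that $\sigma g=g$. By Step 1, $g$ vanishes on the flat of every line of $\mathcal L$.

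Let $\nabla_i$ denote the gradient in block $i$. Since $\nabla_{i+1}g(P)=\sigma(\nabla_ig(P))$, these $h$ vectors are either all zero or all nonzero. In the second case, call $P\in\Omega$ *regular*. Regular points exist. Indeed, $g$ is nonconstant and $D<p$, so $g$ has a nonzero partial derivative, and by minimality this derivative does not vanish on $\Omega$.

For regular $P$, let $H_i(P)$ be the two-dimensional kernel of $\nabla_ig(P)$, viewed as a space of directions in block $i$. If $\ell,\ell'\in\mathcal L$ are distinct lines through $P$, the directions of $\ell_i$ and $\ell'_i$ span $H_i(P)$.

Let $w$ be a small polynomial for which $\Omega_w=\{P\in\Omega:w(P)\ne0\}$ consists of regular points. We will repeatedly use the following observation.

**(P)** *If a small polynomial $f$ vanishes on $\Omega_w$, then it vanishes on the flat of each line of $\mathcal L$ meeting $\Omega_w$. Moreover, $\partial_vf(P)=0$ for all $P\in\Omega_w$, all $i$, and all $v\in H_i(P)$.*

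By Step 1 applied to $w$, such a line has more than $4\varepsilon q/5$ points in $\Omega_w$. Step 1 applied to $f$ gives the first assertion. For the second, differentiate along the flats of two lines through $P$.

*Step 3: at every regular point $P$,*
$$\partial_v\partial_{v'}g(P)=0\qquad\text{for } v\in H_0(P),\ v'\in H_j(P),\ 1\le j<h.\tag{2}$$

Suppose that this fails for some $P$ and $j$. Every vector of $H_i(P)$ has the form $\nabla_ig(P)\times c$. Thus, for suitable $c,c'\in K^3$, the small polynomial
$$w=\sum_{k,l}\frac{\partial^2g}{\partial X_{0,k}\,\partial X_{j,l}}\,(\nabla_0g\times c)_k\,(\nabla_jg\times c')_l$$
has $\Omega_w\ne\emptyset$. All points of $\Omega_w$ are regular. Applying powers of $\sigma$ shows that, at each $P\in\Omega_w$, the bilinear form $\partial_v\partial_{v'}g(P)$ is nonzero on $H_i(P)\times H_{i+j}(P)$ for every $i$.

Let $f\in V$ vanish on $\Omega_w$. By (P), at each $P\in\Omega_w$ there are scalars $c_i$ with $\nabla_if(P)=c_i\nabla_ig(P)$. Hence the components of $\nabla_if\times\nabla_ig$ vanish on $\Omega_w$. Apply (P) to them in a direction $v'\in H_{i+j}(P)$. This gives
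$$\big(\partial_{v'}\nabla_if-c_i\,\partial_{v'}\nabla_ig\big)\times\nabla_ig=0\qquad\text{at }P.$$
Consequently $\partial_v\partial_{v'}f(P)=c_i\,\partial_v\partial_{v'}g(P)$ for $v\in H_i(P)$. Exchanging the two blocks gives the same equation with $c_{i+j}$ in place of $c_i$. Therefore $c_i=c_{i+j}$. It follows that $c_i$ depends only on $i$ modulo $e=\gcd(j,h)$.

Define
$$W_P=\Big\{(v_0,\dots,v_{h-1})\in K^{3h}:\ \sum_{i\equiv k\ (\mathrm{mod}\ e)}\nabla_ig(P)\cdot v_i=0\ \text{ for }0\le k<e\Big\}.$$
We have proved that
$$f\in V,\quad f|_{\Omega_w}=0\quad\Longrightarrow\quad\partial_vf(P)=0\ \text{ for }P\in\Omega_w,\ v\in W_P.\tag{3}$$

For each $P\in\Omega_w$ and $0\le k<e$, choose a direction $n_k=n_k(P)$ in block $k$ outside $H_k(P)$. These $e$ directions and $W_P$ span $K^{3h}$. Impose on $f\in V$ the linear conditions
$$\partial_{n_0}^{t_0}\cdots\partial_{n_{e-1}}^{t_{e-1}}f(P)=0\qquad(P\in\Omega_w,\ 0\le t_k\le D).\tag{4}$$
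Since $e$ is a proper divisor of $h$, there are at most $p^e|\Omega|\le s|\Omega|$ conditions. By (1), they have a nonzero solution $f$. The equations (4) also hold when some $t_k>D$, because $f$ has block degree at most $D$.

We claim that all partial derivatives of $f$ vanish on $\Omega_w$. For order zero, this is part of (4). Assume it for order $t$, and fix $P\in\Omega_w$. It suffices to consider derivatives of order $t+1$ in directions taken from $W_P$ and the $n_k$. If only the $n_k$ occur, use (4). Otherwise the derivative is $\partial_vf'$, where $v\in W_P$ and $f'\in V$ is a derivative of order $t$. Then (3) applies to $f'$. This proves the claim.

Since $f$ has degree less than $p$ in each variable, Taylor's formula now gives $f=0$. This contradiction proves (2).

*Step 4: the expansion along a line.*

Now let $w$ be a first partial derivative of $g$ with $\Omega_w\ne\emptyset$, and fix $\ell\in\mathcal L$ meeting $\Omega_w$. In each block choose affine coordinates $(x_i,y_i,z_i)$ such that $\ell_i$ is the $x_i$-axis and $g_{z_i}$ is not identically zero on the flat of $\ell$. We omit the subscript $0$ from the coordinates.

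Put $F=K(x,x_1,\dots,x_{h-1})$. Set $y_j=z_j=0$ for $j\ge1$, and solve $g=0$ by a power series
$$z=\phi=ay+by^2+\cdots\in F[[y]].$$
By (F1), $a$ and $b$ have degrees at most $D$ and $3D$, respectively, in each variable. For a polynomial $f$, let $\bar f\in F[[y]]$ be the result of these substitutions. Each $\bar g_{z_i}$ is a unit.

The derivation $\mathcal D=g_z\partial_y-g_y\partial_z$ raises block degree by at most $D$. At a regular point $P$, it differentiates along a vector of $H_0(P)$. It also satisfies $\overline{\mathcal Df}=\bar g_z\,\partial_y\bar f$. If $f$ has block degree at most $12D$ and vanishes on $\Omega_w$, then (P) shows successively that $f$, $\mathcal Df$ and $\mathcal D^2f$ vanish on $\Omega_w$ and on the flat of $\ell$. For every such $f$, therefore,
$$\bar f\equiv0\pmod{y^3}.\tag{5}$$

By (2), this applies to $f=g_{z_j}\mathcal Dg_{x_j}-g_{x_j}\mathcal Dg_{z_j}$ for $j\ge1$. It gives $\partial_y(\bar g_{x_j}/\bar g_{z_j})\equiv0\pmod{y^3}$. Since $g_{x_j}$ vanishes on the flat of $\ell$, we obtain $\bar g_{x_j}\equiv0\pmod{y^4}$. The identity $\bar g_{x_j}+\bar g_z\,\partial_{x_j}\phi=0$ then gives $\partial_{x_j}a=\partial_{x_j}b=0$. By (F2),
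$$a,b\in K(x).$$

Let $P\in\ell$ satisfy $g_z(P)\ne0$, and write $P_0=(\xi,0,0)$. The image of any other line of $\mathcal L$ through $P$ lies on the surface $g(X_0,P_1,\dots,P_{h-1})=0$. Near $P_0$, this surface is $z=a(x)y+b(x)y^2+O(y^3)$. Comparing terms of orders one and two shows that the image has direction
$$(k,1,a(\xi)),\qquad\text{where }a'(\xi)k+b(\xi)=0.\tag{6}$$

If $a'=0$, then $a$ is constant by (F2), and all these images lie in the plane $z=ay$. At most $\varepsilon q/5$ points of $\ell$ have $g_z(P)=0$, so Lemma 4.2(a) contradicts $(*)$. Hence $a'\ne0$. Put $\kappa=-b/a'$.

*Step 5: the functions $1,x,a,xa,\kappa$ span a $K$-space of dimension at most three.*

Hold $X_1,\dots,X_{h-1}$ fixed, and regard $z$ as the function of $x,y$ defined by $g=0$ where $g_z\ne0$. Put
$$Q_2(\lambda)=z_{xx}+2\lambda z_{xy}+\lambda^2z_{yy},\qquad Q_3(\lambda)=z_{xxx}+3\lambda z_{xxy}+3\lambda^2z_{xyy}+\lambda^3z_{yyy}.$$
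At a point $P\in\Omega_w$ with $g_z(P)\ne0$, two lines through $P$ give two distinct common zeros of the corresponding binary forms. Hence $Q_2$, $\lambda Q_2$ and $Q_3$ are linearly dependent there.

By (F1), multiplying the $3\times3$ minors of their coefficient matrix by $g_z^{12}$ gives polynomials of block degree at most $12D$ that are divisible by $g_z$. These polynomials vanish on all of $\Omega_w$. By (5), the minors vanish modulo $y^3$ for the series $z=\phi$.

For this series, $Q_2\equiv2a'\lambda+2b\lambda^2\pmod y$. The coefficient matrix of $Q_2$ and $\lambda Q_2$ thus has a $2\times2$ minor that is a unit. So $Q_3$ is a multiple of $Q_2$ modulo $y^3$. By Hensel's lemma, $Q_2$ has a root
$$\mu=\nu y+\rho y^2+\cdots\in F[[y]],$$
and then $Q_3(\mu)\equiv0\pmod{y^3}$. Applying $\partial_x+\mu\partial_y$ to $Q_2(\mu)=0$ gives
$$Q_3(\mu)+2(\phi_{xy}+\mu\phi_{yy})(\mu_x+\mu\mu_y)=0.$$
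The factor $\phi_{xy}+\mu\phi_{yy}$ is a unit, so $\mu_x+\mu\mu_y\equiv0\pmod{y^3}$. The coefficients of $y$ and $y^2$ in this congruence and in $Q_2(\mu)=0$ give
$$\nu'+\nu^2=0,\qquad\rho'+3\nu\rho=0,$$
$$a''+2\nu a'=0,\qquad b''+4\nu b'+2\nu^2b+2\rho a'=0,$$
where primes denote $\partial_x$.

These equations imply $a'''=-3\nu a''$, $\ \kappa'=-(b'+2\nu b)/a'$ and $\kappa''=2\rho$. Hence each of $a$, $xa$ and $\kappa$ satisfies
$$f'''+3\nu f''=0.$$
A ratio of two nonzero members of $\{a'',(xa)'',\kappa''\}$ therefore has derivative zero. Its degree is at most $28D<p$, so it is constant by (F2).

Thus the second derivative has rank at most one on the span of $1,x,a,xa,\kappa$. Members of this span have degree at most $8D$, so two applications of (F2) show that the kernel is spanned by $1$ and $x$. This proves Step 5.

*Step 6: the quadric.*

By Step 5, the functions $1,x,a,xa$ are dependent. Hence $a$ is a nonconstant fractional linear function, and is injective.

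Discard the points of $\ell$ at which $g_z(g_{xy}g_z-g_yg_{xz})$ vanishes. Since $a'\neq0$, Step 1 shows that there are at most $\varepsilon q/5$ of them. At the remaining points, $g_z\ne0$ and $a'(\xi)\ne0$. Let $\mathcal C$ consist of the lines of $\mathcal L\setminus\{\ell\}$ through the remaining points. Then $|\mathcal C|>4\varepsilon q/5\ge4$.

By (6), the image of a line of $\mathcal C$ joins $(1,\xi,0,0)$ to $(0,\kappa(\xi),1,a(\xi))$. These images are pairwise skew, since $a$ is injective. Their Plücker vectors are
$$\big(\kappa(\xi),\,1,\,a(\xi),\,\xi,\,\xi a(\xi),\,0\big),$$
and by Step 5 they span a space of dimension at most three. Lemma 4.2(b) now contradicts $(*)$. □

The next bound has no dependence on $h$. Its treatment of inseparability follows a standard argument from the theory of nonclassical curves [14].

**Proposition 4.4.** *If $(*)$ holds, then $|\Omega|>10^{-7}(\varepsilon q)^{5/2}$.*

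*Proof.* Suppose not. Then $\varepsilon q>600$. Put $E=\lfloor\varepsilon q/100\rfloor$. In this proof we identify points and lines with their images, and work over the algebraic closure of $K$.

Choose a nonzero polynomial in three variables, of least degree, that vanishes on $\Omega$. Its degree is at most $(6|\Omega|)^{1/3}$, and hence at most $E$. It therefore vanishes on all lines of $\mathcal L$. Factor it as $gg_1$, with $g$ irreducible of degree $d$.

Let $\Omega'=\{P\in\Omega:g_1(P)\ne0\}$, which is nonempty by minimality. Let $\mathcal L'$ be the set of lines of $\mathcal L$ meeting $\Omega'$, and put $n=|\mathcal L'|$. Each line of $\mathcal L'$ lies on the surface $Z=\{g=0\}$. It has at most $E$ points in $\Omega\setminus\Omega'$, and at least $\varepsilon q/2$ points in $\Omega'$.

No nonzero polynomial of degree less than $d$ vanishes on $\mathcal L'$, since its product with $g_1$ would vanish on $\Omega$. Hence $d\le\sqrt{6n}$, and Theorem 2.4 gives $n\varepsilon q/4\le3n(d+6n/d)$. Since $d\le\varepsilon q/100$, this implies $n>dE$. Bézout's theorem now gives:

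**(Z)** *Every polynomial of degree at most $E$ that vanishes on $\Omega'$ is divisible by $g$.*

Consequently
$$|\Omega|\ge\binom{E+3}{3}-\binom{E-d+3}{3}\ge\frac{d(E+1)^2}{6}.$$
Thus $d\le0.006\sqrt{\varepsilon q}$, and $100d^2\le E$. If $d=1$, then Lemma 4.2(a) contradicts $(*)$. So $d\ge2$.

Choose coordinates with $g_z\ne0$. Expand $z$ as a function of $x,y$ at the generic point of $Z$. The Taylor coefficients are the Hasse derivatives $\partial^{(i,j)}z$. Let $r\ge2$ be least such that the homogeneous term $\psi_r$ of order $r$ is nonzero. The restriction of $g$ to the tangent plane is nonzero and vanishes to order exactly $r$, so $r\le d$.

Suppose that $r\ge3$. The identity
$$\partial^{(\alpha)}\partial^{(\gamma)}z=\binom{\alpha+\gamma}{\gamma}\partial^{(\alpha+\gamma)}z$$
has left side zero whenever $2\le|\gamma|<r$. If $i+j=r$ and $i,j>0$, we can take $\gamma=(i,0)$ or $(0,j)$ and conclude that $\partial^{(i,j)}z=0$. Applied to a nonzero pure term of $\psi_r$, the identity gives $\binom rk\equiv0\pmod p$ for $2\le k<r$. By symmetry this also holds for $k=1$, so $r$ is a power of $p$.

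It follows that, at every point of $Z$ with $g_z\ne0$, the form $\psi_r$ is an $r$th power of a linear form. At such a point of $\Omega'$, it vanishes in the two distinct directions supplied by lines of $\mathcal L'$, so it is zero. By (F1), the coefficients of $g_z^{2r}\psi_r$ are represented by polynomials of degree at most $2d^2$ that vanish on $\Omega'$. By (Z), $\psi_r$ vanishes at the generic point, a contradiction. Hence $r=2$.

Call a point of $\Omega'$ *curved* if $Z$ is smooth there and the quadratic Taylor term is nonzero. By (F1) and (Z), curved points exist. Let $\ell\in\mathcal L'$ pass through one. Take $\ell$ as the $x$-axis, with $g_z\ne0$ at that point, and expand $z=a(x)y+b(x)y^2+\cdots$. The quadratic term at the curved point has two distinct zeros, so $a'\ne0$. Put $\kappa=-b/a'$. The degrees of $a$ and $\kappa$ are at most $d$ and $5d$.

All but at most $3d$ points $(\xi,0,0)$ of $\ell\cap\Omega'$ have $g_z\ne0$ and $a'(\xi)\ne0$. These points are curved. As in (6), the other line through such a point has direction $(\kappa(\xi),1,a(\xi))$. After clearing denominators, the expression
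$$g\big(x+\kappa(x)y,\ y,\ a(x)y\big)$$
has degree at most $7d^2$ in $x$. It vanishes identically in $y$ for at least $\varepsilon q/2-3d>7d^2$ values of $x$, so it is zero. Therefore a general point of $Z$ lies on a line of $Z$ that meets $\ell$.

Choose five of these curved points of $\ell$ at which $a$ takes distinct values. The other lines through them are pairwise skew, and the preceding conclusion applies to each of these five lines. A general point of $Z$ lies on at most two lines of $Z$, since $r=2$. It therefore lies on a line meeting three of the five, and hence on the smooth quadric through those three. Thus $Z$ is a smooth quadric.

The lines of $\mathcal L\setminus\{\ell\}$ through the points of $\ell\cap\Omega'$ now belong to one ruling of $Z$. Lemma 4.2(b) contradicts $(*)$. □

Propositions 4.3 and 4.4 together prove Theorem 4.1.

## 5 Small termatiko sets in geometric measurement matrices

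We can now prove the main result.

**Theorem 5.1.** *Let $T$ be a nonempty termatiko set of a geometric measurement matrix, with*
$$|T|\le\beta(q)=\max\{10^{-9}q^{3/2},\ 10^{-13h}q^2/s\}.$$
*Then there are at most $8|T|/q$ doubly ruled surfaces such that each line of $T\cup U$ lies on one of them. Moreover, some plane or regulus contains more than $q-16|T|/q$ lines of $T$.*

*Proof.* Put $S=T\cup U$ and $\Omega=N(T)$. Then $|\Omega|\le2q|T|\le B_{1/4}(q)$. Each line of $S$ has at least $q$ points in $\Omega$, and each point of $\Omega$ is on at least two lines of $S$.

We choose the surfaces one at a time. Suppose that $\Sigma_1,\dots,\Sigma_k$ have been chosen, with $0\le k\le q/8$. Let $S_k$ be the set of lines of $S$ contained in none of them. If $S_k=\emptyset$, stop. Otherwise, apply Theorem 4.1 to $\Omega$ and $S_k$ with $\varepsilon=1/4$, obtaining a line $\ell$ and a surface $\Sigma_{k+1}$.

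Each line of $S_k$ has at least $q-2k\ge3q/4$ points in $\Omega$ outside $\Sigma_1\cup\dots\cup\Sigma_k$. Each such point of $\ell$ is on a second line of $S$, which must belong to $S_k$. So $\Sigma_{k+1}$ contains at least $\lceil q/2\rceil$ lines of $S_k$. These cover at least
$$\sum_{i=0}^{\lceil q/2\rceil-1}\Big(\frac{3q}{4}-i\Big)\ge\frac{q^2}{4}$$
points of $\Omega\cap\Sigma_{k+1}$ outside the earlier surfaces. Adding over all stages gives $(k+1)q^2/4\le2q|T|$. Hence $k+1\le8|T|/q\le q/8$, and the process can continue. It stops with $k\le8|T|/q$ surfaces.

The last nonempty set $S_{k-1}$ lies on $\Sigma_k$. Choose $\ell\in S_{k-1}$, taking it from $U$ if possible. At least $q-2(k-1)$ points of $\ell\cap\Omega$ lie outside the earlier surfaces. Each is on a line of $T\cap S_{k-1}$ other than $\ell$. If $\ell\in U$, this holds because the point is in $N(T)$. Otherwise it holds because $S_{k-1}\subseteq T$. These lines all meet $\ell$ and lie on $\Sigma_k$, so they belong to one plane or one regulus. □

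The theorem gives a design rule, which can be checked in time polynomial in the size of the matrix.

**Corollary 5.2.** *Suppose that each plane and each regulus contains at most $0.99q$ columns of a geometric measurement matrix. Then $t_{\min}>\beta(q)$. Hence the IPA recovers every nonnegative signal with at most $\beta(q)$ nonzero entries.*

*Proof.* Since $16\beta(q)/q\le q/100$, the first statement follows from Theorem 5.1. The second follows from [3, Theorem 3]. □

By comparison, the bound from girth and column weight [1, Theorem 3.4] is at most $q+1$. Theorem 4.1 also controls absorbing sets. In an absorbing set, each line has fewer row points of odd degree than of even degree.

**Corollary 5.3.** *Let $0<\varepsilon<1/4$, and suppose that each plane and each regulus contains at most $\varepsilon q$ columns of a geometric measurement matrix. Let $\mathcal L$ be a nonempty set of at most $B_\varepsilon(q)/(q+1)$ columns. Then $\mathcal L$ is not an absorbing set, and $|N(\mathcal L)|\ge(1-2\varepsilon)q|\mathcal L|$.*

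*Proof.* Apply Theorem 4.1 with $\Omega=N(\mathcal L)$. The lines on $\Sigma$ that meet $\ell$ in one point belong to one plane or one regulus. So $\ell$ shares at most $2\varepsilon q<q/2$ row points with other lines of $\mathcal L$. Its remaining row points have degree one, which proves the first statement. Removing $\ell$ and repeating proves the second. □

We finish by showing that the range in Theorem 5.1 cannot go beyond order $q^2/s$ in the cases stated in the introduction.

**Example 5.4.** Let $h\ge2$, and let $\mathrm{Tr}$ be the trace from $\mathbb F_q$ to $\mathbb F_s$. For $a,c\in\mathbb F_q$ with $\mathrm{Tr}(c)=0$, consider the affine lines
$$\ell_{a,c}=\{(t,\ a,\ a^st+c):t\in\mathbb F_q\},\qquad\ell'_{a,c}=\{(a^s,\ t,\ at+c):t\in\mathbb F_q\}.$$
Since $\mathrm{Tr}(a^st^s)=\mathrm{Tr}(at)$, each family partitions the set $\{(x,y,z):\mathrm{Tr}(z-xy^s)=0\}$. Each line shares its point at infinity with $q/s-1\ge1$ others. The union $T$ of the two families is therefore a stopping set, and hence a termatiko set, of size $2q^2/s$ in $\mathrm{PG}(3,q)$ and in every larger projective space.

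Within one family, lines with different values of $a$ are skew. So a plane contains at most $2q/s$ lines of $T$.

Suppose that a regulus contains at least three lines $\ell_{a,c}$. The common line at infinity of the planes $y=a$ meets them, so it belongs to the opposite regulus. The plane $y=a$ corresponds to the direction $(1,0,a^s)$, and this correspondence must be a projectivity. Thus $a^s$ agrees with a fixed fractional linear function of $a$, which happens for at most $s+1$ values. The same bound holds for the other family. A hyperbolic quadric therefore contains at most $4(s+1)\le6q/s$ lines of $T$.

At least $q/3$ doubly ruled surfaces are needed to contain the lines of $T$. This exceeds $8|T|/q=16q/s$ whenever $s>48$.

**Example 5.5.** Identify $\mathrm{PG}(7,q)$ with the projective space of $3\times3$ matrices of trace zero. Consider its points $\langle vw^{\mathsf T}\rangle$, where $v,w\neq0$ and $w^{\mathsf T}v=0$. Fixing $\langle v\rangle$ gives a line, and these $q^2+q+1$ lines form a set $T$ that partitions the points considered. Fixing $\langle w\rangle$ gives a second partition into different lines, so $T$ is a termatiko set.

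The lines belonging to $\langle v_1\rangle$ and $\langle v_2\rangle$ span a solid. For any third point $\langle v\rangle$, a matrix $vw^{\mathsf T}$ in this solid must satisfy $w^{\mathsf T}v_1=w^{\mathsf T}v_2=0$. So the solid contains no third line of $T$. Each doubly ruled surface therefore contains at most two lines of $T$, and the conclusion of Theorem 5.1 fails for $q>16$. This settles sharpness for $h=1$ and $m\ge7$.

## 6 Conclusion

We showed that every termatiko set of size at most $\beta(q)$ in a geometric measurement matrix lies on few planes and hyperbolic quadrics, whatever the dimension. The size at which this description breaks down has order $q^2/s$ when $q$ is a square or $h$ is fixed, with $m\ge7$ if $h=1$. Limiting the number of columns in each plane and each regulus removes all termatiko sets of size at most $\beta(q)$.

When $h$ is odd and unbounded, a gap remains between $\beta(q)$ and $q^2/s$. It would be interesting to know whether $10^{-13h}$ can be replaced by an absolute constant. Our results also do not describe the termatiko sets inside a single plane, and in particular do not address the case $m=2$ of [1, Conjecture 5.16].

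## References

[1] K. F. Benson, J. Bolkema, K. Haymaker, C. Kelley, S. Kingan, G. L. Matthews, and E. Năstase, "Analysis of termatiko sets in measurement matrices," manuscript, March 2021.

[2] V. Chandar, D. Shah, and G. Wornell, "A simple message-passing algorithm for compressed sensing," in *2010 IEEE International Symposium on Information Theory*, 2010, pp. 1968–1972.

[3] Y. Yakimenka and E. Rosnes, "Failure analysis of the interval-passing algorithm for compressed sensing," *IEEE Transactions on Information Theory*, vol. 66, pp. 2466–2486, 2020. arXiv:1806.05110.

[4] L. Guth and N. H. Katz, "On the Erdős distinct distances problem in the plane," *Annals of Mathematics*, vol. 181, pp. 155–190, 2015.

[5] J. Kollár, "Szemerédi–Trotter-type theorems in dimension 3," *Advances in Mathematics*, vol. 271, pp. 30–61, 2015. arXiv:1405.2243.

[6] L. Guth and J. Zahl, "Algebraic curves, rich points, and doubly-ruled surfaces," *American Journal of Mathematics*, vol. 140, pp. 1187–1229, 2018.

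[7] V. Pepe, L. Storme, and G. Van de Voorde, "On codewords in the dual code of classical generalised quadrangles and classical polar spaces," *Discrete Mathematics*, vol. 310, 2010. arXiv:1201.3294.

[8] G. Mockenhaupt and T. Tao, "Restriction and Kakeya phenomena for finite fields," *Duke Mathematical Journal*, vol. 121, pp. 35–74, 2004.

[9] J. S. Ellenberg and M. Hablicsek, "An incidence conjecture of Bourgain over fields of positive characteristic," *Forum of Mathematics, Sigma*, vol. 4, 2016. arXiv:1311.1479.

[10] Z. Dvir, "On the size of Kakeya sets in finite fields," *Journal of the American Mathematical Society*, vol. 22, pp. 1093–1097, 2009.

[11] H. Kaplan, M. Sharir, and E. Shustin, "On lines and joints," *Discrete & Computational Geometry*, vol. 44, pp. 838–843, 2010.

[12] R. Quilodrán, "The joints problem in $\mathbb R^n$," *SIAM Journal on Discrete Mathematics*, vol. 23, pp. 2211–2213, 2010.

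[13] J. W. P. Hirschfeld, *Finite Projective Spaces of Three Dimensions*. Oxford University Press, 1985.

[14] K.-O. Stöhr and J. F. Voloch, "Weierstrass points and curves over finite fields," *Proceedings of the London Mathematical Society*, vol. 52, pp. 1–19, 1986.
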